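# The Price of Two-Phase Active Risk Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many labels can be saved, relative to importance sampling, when a model's risk on a random pool of test instances is estimated by an arbitrary procedure. We consider bounded losses, countable feature spaces, and finite label sets. A *two-phase* procedure first learns actively, and then runs one round of importance sampling with a control variate. We show that every procedure, however adaptive or biased, can be replaced by an unbiased two-phase procedure that uses $O(\log^3(1/\varepsilon)/\log\log(1/\varepsilon))$ times as many labels. For all test distributions at once, the mean squared error of the replacement is at most $\varepsilon^2$ plus the largest error of the original on pools of equal or smaller size. This yields a lower bound on the error of every risk estimator in terms of what active learning can achieve. A regression problem shows that the factor is optimal, including its denominator. The replacement need not be computationally efficient.

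## 1. Introduction

Whoever pays for test labels wants to know whether a cleverer evaluation would have been cheaper. Sawade et al. (2010) reduce this cost by drawing instances from a pool according to an instrumental distribution. Their distribution minimizes the asymptotic variance of an importance-weighted average. Other procedures might do better for three reasons.

First, a procedure may choose each query in the light of earlier answers. Second, it may accept bias in order to exploit knowledge about the test distribution. Third, it may exploit dependencies between labels. The risk is a single sum, and a few well-chosen labels might determine that sum while leaving its terms uncertain.

We determine how much these possibilities together can gain over a simple extension of active risk estimation. The extension spends some labels on actively learning a predicted loss and a sampling probability for each instance. It then draws one independent, importance-weighted sample.

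For bounded losses and discrete data, the largest possible gain at accuracy $\varepsilon$ is of order

$$\frac{\log^3(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

The target is the risk on the pool, and the competing procedure is charged for its worst pool size up to the actual one. Without the smaller pools, the gain can be polynomial. No hypothesis class is assumed, and the comparison holds for each test distribution separately.

Sawade et al. describe active risk estimation as a dual problem of active learning. Our proof turns this analogy into a reduction: any procedure that estimates pool risks accurately can be used to learn the individual losses.

Section 2 fixes the setting. Section 3 presents the reduction and its consequences. Section 4 shows that the factor is optimal and that no ingredient can be dropped. Section 5 reviews earlier work, and Section 6 concludes. Longer proofs are in the appendix.

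## 2. Problem Setting

The feature space $\mathcal X$ is countable and the label space $\mathcal Y$ is finite. None of our constants depends on their sizes. A model $f$ and a loss $\ell$ with values in $[0,1]$ are given.

Pairs $(\mathbf x_1,y_1),\dots,(\mathbf x_m,y_m)$ are drawn independently from a test distribution $p(\mathbf x,y)$. The pool $D=(\mathbf x_1,\dots,\mathbf x_m)$ is visible, and querying position $i$ reveals $y_i$. With $\ell_i=\ell(f(\mathbf x_i),y_i)$, the target is the pool risk

$$R=\frac1m\sum_{i=1}^m\ell_i .$$

A *procedure* $\mathcal A$ with budget $n$ receives a pool of any size, queries at most $n$ positions, and returns an estimate $\hat R$. It may be randomized and adaptive, and any knowledge about $p$ may be built into it. Its error on pools of size $m$ is

$$\mathrm{Err}_m(\mathcal A,p)=\mathbb E\big[(\hat R-R)^2\big].$$

A *two-phase procedure* with budgets $(k,s)$ has the following form. It first makes at most $k$ adaptive queries, and chooses predictions $g\in\mathbb R^m$ and a positive distribution $q$ on the positions. It then draws $i_1,\dots,i_s$ independently from $q$, queries them, and returns

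$$\hat R=\bar g+\frac1s\sum_{j=1}^s\frac{\ell_{i_j}-g_{i_j}}{m\,q_{i_j}},\qquad \bar g=\frac1m\sum_{i=1}^m g_i. \tag{1}$$

Its labeling cost is $k+s$. Given the labels and the first phase, the estimate is unbiased and has variance

$$\frac{\Phi-(R-\bar g)^2}{s},\qquad \Phi=\sum_{i=1}^m\frac{(\ell_i-g_i)^2}{m^2q_i}. \tag{2}$$

For fixed labels, the asymptotic variance studied by Sawade et al. is the value of $\Phi$ at the constant prediction $g_i=R$.

When the labels are random under some prior, $\sigma_i$ denotes the posterior standard deviation of $\ell_i$ after the learning phase. We write $\bar\sigma=\frac1m\sum_i\sigma_i$. The posterior expectation of $\Phi$ has infimum $\bar\sigma^2$, approached by taking $g$ to be the posterior mean and $q_i\propto\sigma_i$. The task of the learning phase is therefore to make $\bar\sigma$ small.

Throughout, $0<\varepsilon\le10^{-4}$ and $L=\ln(1/\varepsilon)$.

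## 3. From Risk Estimation to Learning

Under a posterior distribution, the centered losses are vectors in a Euclidean space whose inner product is the covariance. The posterior variance of a sum of losses is the squared length of the sum of these vectors. The distance from one vector to the span of others is the root mean squared error of the best affine prediction of that loss from the others.

Lemma 1 says that a random sum is very unlikely to be short, unless a few vectors predict a fraction of the rest.

**Lemma 1 (Short Random Sums).** *Let $(a_i)_{i\in F}$ be a finite, nonempty family of Euclidean vectors. Let $0<\eta<1$, let $t\ge4$ be even, and let $r\ge4t/\eta^2$ be an integer. Let $\tau\ge0$ be the least number for which some $U\subseteq F$ with $|U|\le r$ satisfies*

$$\big|\{i\in F:\ \mathrm{dist}(a_i,\mathrm{span}\{a_u:u\in U\})\le\tau\}\big|\ \ge\ \eta|F|. \tag{3}$$

*If $i_1,\dots,i_t$ are independent and uniform on $F$, then for every fixed vector $v$,*

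$$\Pr\Big[\|v+a_{i_1}+\dots+a_{i_t}\|^2<\tfrac12t\tau^2\Big]\le(3\sqrt\eta)^t .$$

The lemma is proved in the appendix. It places no bound on the lengths of the vectors. Its failure probability is small enough for a union bound over all sets of positions that an estimator might query.

### 3.1. The Learner

Let $\mathcal A$ have budget $1\le n\le\varepsilon^{-2}$. Clipping does not increase its error, so we assume that its estimates lie in $[0,1]$. Set

$$t=2\Big\lceil\frac{32nL}{\ln L}\Big\rceil,\qquad \eta=\frac{1}{36L^{1/4}},\qquad r=\Big\lceil\frac{4t}{\eta^2}\Big\rceil. \tag{4}$$

Algorithm 1 maintains a set $F$ of unresolved positions. In each round, it runs $\mathcal A$ on a random sub-pool that contains about $8t$ of them, and then resolves a fraction $\eta$ of $F$.

**Algorithm 1** Learning from a Risk Estimator

**input** Pool $D$ of size $m$, prior $\pi$ on $\mathcal Y^m$, procedure $\mathcal A$.

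1. Let $F=\{1,\dots,m\}$.
2. While $|F|>\max\{\varepsilon m,28t\}$:
   - (a) Let $h=\lceil8tm/|F|\rceil$. Draw a uniformly random sequence $S$ of $h$ distinct positions, conditioned on $4t\le|S\cap F|\le14t$.
   - (b) Run $\mathcal A$ on the sub-pool $S$.
   - (c) Let $a_i$ be the centered losses under the current posterior. Find $\tau$ and $U$ as in Equation 3, and query $U$.
   - (d) Remove from $F$ the $\lceil\eta|F|\rceil$ positions whose vectors from step (c) are closest to the span.
3. If $|F|\le28t$, query all of $F$.

The number $T$ of rounds and the sub-pool sizes $h_1,\dots,h_T\le m$ depend only on $m$, $n$, and $\varepsilon$. Since $T\le L/\eta+1$, the number of queries is at most

$$k=\lfloor L/\eta+1\rfloor(n+r)+28t=O(nL^{11/4}). \tag{5}$$

For a labeling $\mathbf y\in\mathcal Y^m$ of $D$, let $e_h(\mathbf y)$ be the mean squared error of $\mathcal A$ on a uniformly random sequence of $h$ distinct positions. The target here is the risk of that sub-pool. Let

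$$\bar e(\mathbf y)=\frac1T\sum_{j=1}^Te_{h_j}(\mathbf y),$$

with $\bar e=0$ if $T=0$.

**Lemma 2 (Accuracy of the Learner).** *For every pool $D$ and every prior $\pi$, Algorithm 1 achieves*

$$\mathbb E[\bar\sigma^2]\le3240\,L^2t\;\mathbb E_\pi[\bar e(\mathbf y)]+\varepsilon^2 .$$

This proof is also in the appendix.

### 3.2. A Lower Bound for All Procedures

A random sub-pool of an independent sample is again an independent sample. Hence, when the pool and its labels are drawn from $p$,

$$\mathbb E[e_h(\mathbf y)]=\mathrm{Err}_h(\mathcal A,p). \tag{6}$$

**Corollary 1 (Lower Bound).** *Let $p$ be drawn from any prior, let $1\le n\le\varepsilon^{-2}$, and define $t$ and $k$ by Equations 4 and 5. Let $W$ be the least value of $\mathbb E[\bar\sigma^2]$ that a learner can reach with $k$ queries on pools of size $m$. Every procedure $\mathcal A$ with budget $n$ satisfies*

$$\max_{h\le m}\ \mathbb E\big[\mathrm{Err}_h(\mathcal A,p)\big]\ \ge\ \frac{W-\varepsilon^2}{3240\,L^2t}.$$

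*Proof.* Apply Lemma 2 with $\pi$ equal to the conditional law of the labels given $D$. Average over $D$ and use Equation 6. □

The denominator is $O(nL^3/\ln L)$. Up to this logarithmic factor, the bound has the same form as the variance of optimal importance sampling.

### 3.3. Replacing an Arbitrary Procedure

Because Lemma 2 holds for every prior, the prior can be eliminated.

**Theorem 1 (Two Phases Suffice).** *There is an absolute constant $C$ with the following property. For every $\varepsilon\le10^{-4}$ and every procedure $\mathcal A$ with budget $n\ge1$, there is a two-phase procedure $\mathcal B$ with*

$$k+s\le Cn\,\frac{L^3}{\ln L}$$

*such that, for all test distributions $p$ and all pool sizes $m$,*

$$\mathrm{Err}_m(\mathcal B,p)\le\max_{h\le m}\mathrm{Err}_h(\mathcal A,p)+\varepsilon^2. \tag{7}$$

*The importance weights $1/(mq_i)$ of $\mathcal B$ are at most $2$.*

*Proof.* If $n>\varepsilon^{-2}$, take $k=0$, $s=n$, $g=0$, and uniform $q$. Otherwise, take $k$ from Equation 5 and $s=\lceil6480L^2t\rceil$, and fix a pool $D$.

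Given a prior $\pi$, run Algorithm 1. Let $g$ be the posterior mean, and set

$$q_i=\frac{\sigma_i}{2m\bar\sigma}+\frac1{2m},$$

with uniform $q$ if $\bar\sigma=0$. Then $\mathbb E[\Phi]\le2\,\mathbb E[\bar\sigma^2]$, and Lemma 2 gives

$$\mathbb E\big[\Phi/s-\bar e(\mathbf y)\big]\le\varepsilon^2. \tag{8}$$

Consider the zero-sum game with payoff $\Phi/s-\bar e(\mathbf y)$. One player chooses $\mathbf y$ from the finite set $\mathcal Y^m$. The other chooses a deterministic query tree of depth at most $k$, whose leaves carry $g\in[0,1]^m$ and a distribution $q$ with all $q_i\ge1/(2m)$.

The payoff vectors of these trees form a compact set, so their convex hull is compact. By Equation 8, every mixture over $\mathbf y$ has a response with payoff at most $\varepsilon^2$. The minimax theorem thus provides one randomized first phase that satisfies Equation 8 for every fixed $\mathbf y$.

Let $\mathcal B$ use this first phase on $D$. By Equation 2, its mean squared error on each labeling $\mathbf y$ is at most $\bar e(\mathbf y)+\varepsilon^2$. Averaging under $p$ and using Equation 6 proves Equation 7. □

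The procedure $\mathcal B$ inherits the accuracy of $\mathcal A$ wherever the assumptions built into $\mathcal A$ are right. Where they are wrong, $\mathcal B$ remains unbiased and has variance at most $2/s$.

## 4. Worst-Case Examples

All our examples use the following bound.

**Lemma 3 (Error of Two-Phase Procedures).** *For every prior, every two-phase procedure, and every constant $c$,*

$$s\,\mathbb E[(\hat R-R)^2]+\mathbb E[(R-c)^2]\ \ge\ \mathbb E\sum_i\frac{\sigma_i^2}{m^2q_i}\ \ge\ \mathbb E[\bar\sigma^2].$$

*Proof.* Replacing $g_i$ by $g_i+mq_i(c-\bar g)$ leaves Equation 1 unchanged and makes $\bar g=c$. The first inequality now follows from Equation 2, since the posterior expectation of $(\ell_i-g_i)^2$ is at least $\sigma_i^2$. The second is the Cauchy–Schwarz inequality. □

### 4.1. The Factor Is Optimal

**Theorem 2 (Matching Example).** *There are absolute constants $c_0,\varepsilon_0>0$ with the following property. For every $\varepsilon\le\varepsilon_0$ and every integer $1\le n\le1/\varepsilon$, there are a regression problem with squared loss in $[0,1]$ and a finite family $\mathcal P$ of test distributions such that:*

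1. *Some procedure with budget $32n$ has error at most $\varepsilon^2$ for all $p\in\mathcal P$ and all pool sizes.*
2. *Every two-phase procedure with error at most $2\varepsilon^2$ for all $p\in\mathcal P$ and all pool sizes has $k+s\ge c_0nL^3/\ln L$.*

The construction, given in the appendix, combines two effects. Its losses fluctuate on about $L$ scales, with larger fluctuations on rarer instances. Importance sampling pays for all scales, whereas on any one pool a biased estimator can ignore all but the largest fluctuations. This accounts for a factor $L^2$.

In addition, a large pool contains instances whose label reveals the sum of about $L/\ln L$ chosen losses. One query then does the work of that many, yet teaches a learner very little.

### 4.2. Each Ingredient Is Needed

The next three examples use binary labels and the zero-one loss.

**Smaller pools.** Let the losses be independent fair coin flips and let $m\ge\varepsilon^{-2}$. The constant estimate $1/2$ has error $1/(4m)\le\varepsilon^2$. A learning phase with $k\le m/2$ leaves $\bar\sigma\ge1/4$. By Lemma 3, error $2\varepsilon^2$ requires $k+s=\Omega(\varepsilon^{-2})$. Thus, the maximum in Equation 7 cannot be replaced by its term $h=m$.

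**The instrumental distribution.** Let one instance have probability $\varepsilon$ and a fair coin flip as its loss. All other losses are zero. Suppose the pool holds $N$ copies of this instance. Query one of them, if there is any, and multiply its loss by $N/m$. The error is $\mathbb E[N(N-1)]/(4m^2)\le\varepsilon^2/4$ for all $m$. With uniform $q$, Lemma 3 with $c=\varepsilon/2$ gives error at least $\varepsilon/(4s)-o(1)$ as $m\to\infty$, for any fixed $k$. Control variates alone therefore lose a factor $\Omega(1/\varepsilon)$.

**The learning phase.** Let two instances be equally likely, and let a fair coin decide which has loss one and which has loss zero. One query determines $R$. With $k=0$ we have $\bar\sigma=1/2$, so Lemma 3 requires $s=\Omega(\varepsilon^{-2})$ on large pools.

## 5. Related Work

Equation 1 is the difference estimator of survey sampling, and its use for model evaluation is not new. After Sawade et al. (2010), Kossen et al. (2021; 2022) introduced surrogates that are learned during evaluation. Zrnic and Candès (2024), Fogliato et al. (2024), and Ashouritaklimi et al. (2026) combine non-uniform sampling with control variates. These works optimize the sampling rule for a given form of estimator. Theorem 1 compares this form with all others.

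The closest lower bound is due to Godambe and Joshi (1965). It has the same dependence on standard deviations as Corollary 1, but requires independent labels and design-unbiased estimators. Armstrong (2022) shows that adaptive designs cannot beat the first-order asymptotic efficiency bound. Both results have sharp constants in their settings. Corollary 1 loses logarithmic factors and involves smaller pools, but it covers finite budgets, biased adaptive procedures, and arbitrary priors. In particular, it covers deterministic labels, for which the first-order bound is zero.

In numerical integration, approximation followed by sampling is known to be rate optimal for particular smoothness classes (Bakhvalov, 1959; Blanchet et al., 2023). Heinrich (2024) shows that adaptivity can give polynomial gains in computing means. Blum and Hu (2018) estimate the error of the best hypothesis in certain classes with fewer labels than learning requires. We know of no earlier result that reduces arbitrary estimators to two phases for each distribution, or that determines the cost of doing so.

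Several of our tools are borrowed. Bounding small-ball probabilities through characteristic functions goes back to Esseen (1966). The union bound over queried positions is the sample compression argument of Littlestone and Warmuth (1986). Repeatedly resolving a fraction of the pool is a standard device in active learning, used for example by Kane et al. (2017).

## 6. Conclusion

We have compared arbitrary pool-based risk estimators with active learning followed by one round of importance sampling. For bounded losses and discrete data, and when accuracy is required on smaller pools as well, the largest possible saving in labels is $\Theta(\log^3(1/\varepsilon)/\log\log(1/\varepsilon))$. Any larger improvement over active risk estimation can be reproduced, up to this factor, by learning better predictions and a better instrumental distribution.

The reduction concerns labeling costs only. It uses exact posteriors and the minimax theorem, and its constants are large. The matching example uses the squared loss. We have not determined whether a smaller factor suffices for binary classification.

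## Appendix

### Proof of Lemma 1

If $\tau=0$, the event is empty. Otherwise, let $w$ be a centered Gaussian vector with covariance $2\ln(1/\eta)\tau^{-2}I$. For every vector $z$,

$$\mathbb E\,e^{\mathrm i\langle w,z\rangle}=\eta^{\|z\|^2/\tau^2}. \tag{9}$$

Define $\varphi(w)=|F|^{-1}\sum_{i\in F}e^{\mathrm i\langle w,a_i\rangle}$ and $Z=v+a_{i_1}+\dots+a_{i_t}$. Markov's inequality and Equation 9 give

$$\Pr\big[\|Z\|^2<\tfrac12t\tau^2\big]\le\eta^{-t/2}\,\mathbb E\,\eta^{\|Z\|^2/\tau^2}=\eta^{-t/2}\,\mathbb E\big[e^{\mathrm i\langle w,v\rangle}\varphi(w)^t\big].$$

It therefore suffices to show that $\mathbb E|\varphi(w)|^t\le(3\eta)^t$.

Draw $u_1,\dots,u_r$ uniformly from $F$, independently of each other and of $w$. Set $\zeta_j=e^{\mathrm i\langle w,a_{u_j}\rangle}$. Let $\mathcal H_j$ be generated by $u_1,\dots,u_j$ and $\langle w,a_{u_1}\rangle,\dots,\langle w,a_{u_j}\rangle$. Let $d_j$ be the distance from $a_{u_j}$ to the span of $a_{u_1},\dots,a_{u_{j-1}}$.

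Given $\mathcal H_{j-1}$ and $u_j$, the projection of $w$ onto that span is known, and the orthogonal component retains its Gaussian law. Hence

$$\big|\mathbb E[\zeta_j\mid\mathcal H_{j-1},u_j]\big|=\eta^{d_j^2/\tau^2}.$$

By the minimality of $\tau$, the event $d_j<\tau$ has probability less than $\eta$ given $\mathcal H_{j-1}$. It follows that $|\mathbb E[\zeta_j\mid\mathcal H_{j-1}]|\le2\eta$.

Let $M=\sum_{j\le r}(\zeta_j-\mathbb E[\zeta_j\mid\mathcal H_{j-1}])$, and let $X$ be its real or imaginary part. Each increment of $X$ lies in a predictable interval of length $2$. The Azuma–Hoeffding inequality gives $\Pr[|X|>z]\le2e^{-z^2/(2r)}$. Integrating this tail yields

$$\mathbb E X^t\le2(2r)^{t/2}(t/2)!\le(rt)^{t/2},$$

where we used $t\ge4$. In the $L^t$ norm, therefore,

$$\Big\|\frac1r\sum_{j\le r}\zeta_j\Big\|_t\le2\eta+2\sqrt{t/r}\le3\eta .$$

Finally, $\varphi(w)$ is the conditional expectation of $\frac1r\sum_j\zeta_j$ given $w$. Jensen's inequality completes the proof. □

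### Proof of Lemma 2

Consider round $j$. Let $N_j$ be the size of $F$ at its start, $\tau_j$ the value found in step (c), and $G_j$ the set removed in step (d). Let $\mathcal I_j$ be all information available after step (b), including the random choices made so far.

All choices depend on $\mathbf y$ only through labels already observed. The posterior given $\mathcal I_j$ is therefore $\pi$ conditioned on those labels.

The loop condition implies

$$h_j\le\frac{9tm}{N_j}\le\min\Big\{m,\frac{9t}\varepsilon\Big\}. \tag{10}$$

Since $t\le65L\varepsilon^{-2}$ and $\varepsilon\le10^{-4}$, it follows that $h_j+1\le\varepsilon^{-4}$.

**The sum is short on average.** Without the conditioning in step (a), $|S\cap F|$ is hypergeometric, with mean $\mu\in[8t,9t]$ and variance at most $\mu$. By Chebyshev's inequality, it lies in $[4t,14t]$ with probability at least $1-4/\mu\ge1/2$. Given $\mathbf y$ and the earlier rounds, the conditioning thus at most doubles the mean squared error of $\mathcal A$.

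The output of $\mathcal A$ is $\mathcal I_j$-measurable, and the posterior mean minimizes the squared error. Hence

$$\mathbb E\Big\|\sum_{i\in S}a_i\Big\|^2=\mathbb E\,\mathrm{Var}\Big[\sum_{i\in S}\ell_i\,\Big|\,\mathcal I_j\Big]\le2h_j^2\,\mathbb E_\pi[e_{h_j}]. \tag{11}$$

**A short sum forces a small $\tau_j$.** We claim that

$$\Pr\Big[\Big\|\sum_{i\in S}a_i\Big\|^2<\tfrac12t\tau_j^2\Big]\le\varepsilon^4. \tag{12}$$

Regard $S$ as $h_j$ slots, each holding a position of $D$. Condition on $\mathbf y$, on the earlier rounds, and on which slots hold members of $F$.

Fix a set $I$ of at most $n$ slots. Define $a_i^I$ and $\tau^I$ as in step (c), using $\pi$ conditioned on the labels from earlier rounds and the labels in the slots $I$. If $\mathcal A$ queries exactly $I$, these quantities equal $a_i$ and $\tau_j$.

At least $4t-n\ge t$ slots outside $I$ hold members of $F$. Call the first $t$ of them free, and condition on the contents of all other slots. This fixes every $a_i^I$, the value $\tau^I$, and the sum $v$ of the vectors in the other slots.

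Each possible content of the free slots has probability at most $(N_j-14t)^{-t}\le(2/N_j)^t$. This is at most $2^t$ times its probability under independent uniform draws from $F$. Lemma 1 and Equation 4 give

$$\Pr\Big[\Big\|\sum_{i\in S}a_i^I\Big\|^2<\tfrac12t(\tau^I)^2\Big]\le(6\sqrt\eta)^t=L^{-t/8}\le\varepsilon^{8n}.$$

There are at most $(h_j+1)^n\le\varepsilon^{-4n}$ sets $I$. A union bound proves Equation 12.

Since $\tau_j\le\max_i\|a_i\|\le1/2$, Equations 10 to 12 imply

$$\Big(\frac{N_j}m\Big)^2\,\mathbb E[\tau_j^2]\le324\,t\,\mathbb E_\pi[e_{h_j}]+\varepsilon^4. \tag{13}$$

**Summing over rounds.** The sets $G_j$ and $U$ are $\mathcal I_j$-measurable. For $i\in G_j$, an affine function of the losses in $U$ predicts $\ell_i$ with conditional mean squared error at most $\tau_j^2$. The algorithm queries $U$, so its final posterior satisfies $\mathbb E[\sigma_i^2\mid\mathcal I_j]\le\tau_j^2$ for these $i$.

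Let $X_j=\frac1m\sum_{i\in G_j}\sigma_i$. Because $\eta N_j\ge28\eta t\ge1$, we have $|G_j|\le2\eta N_j$. The Cauchy–Schwarz inequality and Equation 13 give

$$\mathbb E[X_j^2]\le\frac{|G_j|^2}{m^2}\,\mathbb E[\tau_j^2]\le4\eta^2\big(324\,t\,\mathbb E_\pi[e_{h_j}]+\varepsilon^4\big).$$

The positions left after the loop are either all queried or at most $\varepsilon m$ in number. Hence $\bar\sigma\le\sum_jX_j+\varepsilon/2$. Using $4(\eta T)^2\le5L^2$, we obtain

$$\mathbb E[\bar\sigma^2]\le2T\sum_j\mathbb E[X_j^2]+\frac{\varepsilon^2}2\le10L^2\big(324\,t\,\mathbb E_\pi[\bar e]+\varepsilon^4\big)+\frac{\varepsilon^2}2 .$$

The lemma follows because $10L^2\varepsilon^4\le\varepsilon^2/2$. □

### Proof of Theorem 2

All inequalities below hold for sufficiently small $\varepsilon$, uniformly in $n\le1/\varepsilon$. Set

$$K=\lfloor L/4\rfloor,\quad d=\lceil L^5\rceil,\quad b=\Big\lfloor\frac{L}{100\ln L}\Big\rfloor,\quad \alpha=\frac{\varepsilon\sqrt{nb}}5,\quad \gamma_j=2^{-j}\varepsilon^{1/4}.$$

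**The problem.** The family $\mathcal P$ is indexed by signs $\xi_{u,j,v}\in\{\pm1\}$. There is one sign for each group $u\in\{1,\dots,n\}$, scale $j\in\{1,\dots,K\}$, and index $v\in\{1,\dots,d\}$. The distribution of the instances does not depend on $\xi$. Instances are of two kinds.

- A *signal* $\mathbf x=(u,j,v,\omega)$, with $\omega\in\{\pm1\}$, has probability $\gamma_j/(2nd)$. Its loss is $\frac12+z(\mathbf x)$, where $z(\mathbf x)=\omega\,\xi_{u,j,v}\,\alpha/\gamma_j$.
- A *helper* consists of a group and a list of at most $b$ signals from that group, with repetitions allowed. Its loss is $\frac12+\varepsilon^2\sum z(\mathbf x)$, where the sum runs over the list. The helpers share the remaining probability equally.

Signals have total probability at most $\varepsilon^{1/4}$. Each group has at most $(2Kd+1)^b\le L^{6b}\le\varepsilon^{-1/16}$ helpers. Each helper therefore has probability at least $\varepsilon^{1/16}/(2n)$. Moreover,

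$$b\,|z(\mathbf x)|\le b^{3/2}\varepsilon^{(1-\ln2)/4}\le\tfrac12,$$

so all losses lie in $[0,1]$. They are squared losses if we take $f=0$ and let each label be the square root of the stated loss.

**The estimator on small pools.** Let $m<n\varepsilon^{-1/8}$. Each group contributes fewer than $\varepsilon^{1/8}$ signals to the pool in expectation. The probability that some group contributes more than $32$ is at most $n\varepsilon^{33/8}\le\varepsilon^3$. In that case, return $1/2$.

Otherwise, query all signals and count each helper's loss as $1/2$. This estimate is within $\varepsilon^2$ of $R$. The mean squared error is at most $\varepsilon^3+\varepsilon^4\le\varepsilon^2$.

**The estimator on large pools.** Let $m\ge n\varepsilon^{-1/8}$. The probability that some helper is absent from the pool is at most $n\varepsilon^{-1/16}\exp(-\varepsilon^{-1/16}/2)\le\varepsilon^3$. In that case, return $1/2$.

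In each group, select the $b$ signal positions of largest scale, or all of them if there are fewer. Break ties by position. Query the helper for each of these $n$ lists, and return

$$\frac12+\frac1m\sum_{i\text{ selected}}z(\mathbf x_i).$$

Up to $\varepsilon^2$, the difference between $R$ and this estimate is $\Delta=\frac1m\sum z(\mathbf x_i)$, summed over the signal positions that were not selected. The selection does not depend on the signs $\omega$, which are independent and uniform. For every fixed $\xi$, the terms of $\Delta$ are therefore orthogonal.

Let $\lambda_j=m\gamma_j/n$. Given a signal of scale $j$ at some position, let $Z$ count the other positions that hold signals of the same group and of scale at least $j$. The signal is left out only if $Z\ge b$. Since $\mathbb E[Z(Z-1)]\le4\lambda_j^2$, this has probability at most $8\lambda_j^2/b^2$. Hence

$$\mathbb E[\Delta^2]\le\frac{\alpha^2}n\sum_{j=1}^K\min\Big\{\frac1{\lambda_j},\frac{8\lambda_j}{b^2}\Big\}\le\frac{12\alpha^2}{nb}=0.48\,\varepsilon^2 .$$

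The second inequality splits the sum at $\lambda_j=b/2$ into two geometric series. The root mean squared error is at most $0.7\varepsilon+\varepsilon^2+\varepsilon^{3/2}\le\varepsilon$. This proves the first claim.

**Two-phase procedures.** Let $\xi$ be uniformly random. If $k\ge nL^3$, there is nothing to prove. We may thus assume $kb\le nd/2$.

The expected loss under every $p\in\mathcal P$ is within $\varepsilon^2$ of $1/2$. We can therefore choose $m$ so large that both of the following hold:

- $\mathbb E[(R-\frac12)^2]\le\varepsilon^2$.
- With probability at least $1/2$, every signal occurs in the pool at least half as often as expected.

Fix a pool with the second property, and fix the procedure's random choices. Both are independent of $\xi$.

Each answer takes at most $2^b$ values, so the learning phase reveals at most $kb\le nd/2$ bits. By subadditivity of entropy, the $nd$ signs at each scale have average conditional entropy at least half a bit.

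A sign that is positive with probability $\theta$ has standard deviation $2\sqrt{\theta(1-\theta)}$. By a standard bound on the binary entropy function, this is at least its entropy in bits. On the fixed pool,

$$\mathbb E[\bar\sigma]\ge\sum_{j=1}^K\frac{\gamma_j}2\cdot\frac\alpha{\gamma_j}\cdot\frac12=\frac{\alpha K}4 .$$

Averaged over all pools, $\mathbb E[\bar\sigma]\ge\alpha K/8$. Lemma 3 with $c=1/2$ now gives $2\varepsilon^2s+\varepsilon^2\ge\alpha^2K^2/64$. Consequently,

$$s\ge\frac{nbK^2}{3200}-\frac12=\Omega\Big(\frac{nL^3}{\ln L}\Big).\qquad\square$$

## References

Armstrong, T. B. Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726, 2022.

Ashouritaklimi, K., Kilian, V., Huang, D., Rainforth, T., and Caron, F. Prediction-powered active testing. arXiv:2607.08347, 2026.

Bakhvalov, N. S. On the approximate calculation of multiple integrals (in Russian). *Vestnik Moskovskogo Universiteta*, 4:3–18, 1959.

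Blanchet, J., Chen, H., Lu, Y., and Ying, L. When can regression-adjusted control variates help? Rare events, Sobolev embedding and minimax optimality. arXiv:2305.16527, 2023.

Blum, A. and Hu, L. Active tolerant testing. In *Conference on Learning Theory*, 2018.

Esseen, C.-G. On the Kolmogorov–Rogozin inequality for the concentration function. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 5:210–216, 1966.

Fogliato, R., Patil, P., Monfort, M., and Perona, P. A framework for efficient model evaluation through stratification, sampling, and estimation. arXiv:2406.07320, 2024.

Godambe, V. P. and Joshi, V. M. Admissibility and Bayes estimation in sampling finite populations I. *Annals of Mathematical Statistics*, 36:1707–1722, 1965.

Heinrich, S. Randomized complexity of mean computation and the adaption problem. arXiv:2401.14100, 2024.

Kane, D. M., Lovett, S., Moran, S., and Zhang, J. Active classification with comparison queries. In *Symposium on Foundations of Computer Science*, 2017.

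Kossen, J., Farquhar, S., Gal, Y., and Rainforth, T. Active testing: Sample-efficient model evaluation. In *International Conference on Machine Learning*, 2021.

Kossen, J., Farquhar, S., Gal, Y., and Rainforth, T. Active surrogate estimators: An active learning approach to label-efficient model evaluation. In *Advances in Neural Information Processing Systems*, 2022.

Littlestone, N. and Warmuth, M. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.

Sawade, C., Landwehr, N., Bickel, S., and Scheffer, T. Active risk estimation. In *International Conference on Machine Learning*, 2010.

Zrnic, T. and Candès, E. J. Active statistical inference. In *International Conference on Machine Learning*, 2024.
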